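# Short proofs of the Roberts–Tweedie criteria for exponential convergence of Langevin methods

Claude

*Autonomous unpublished manuscript*

Roberts and Tweedie gave tail conditions on a density π under which the Langevin diffusion and the Metropolis-adjusted Langevin algorithm do, or do not, converge to π exponentially fast. We give a short, self-contained proof of this classification. Its three negative statements follow from one observation: started from π conditioned to lie outside a large ball, the process is unlikely to be inside the ball one step later. No acceptance probability or hitting time has to be estimated. The two positive statements follow from an elementary contraction estimate.

The proofs remove the boundedness and growth assumptions on π made in the original. They also give the sharp range of exponential weights for the adjusted algorithm, which corrects a constant in the original statement.

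*Keywords:* conductance; geometric ergodicity; Langevin diffusions; Markov chain Monte Carlo; Metropolis algorithms; reversibility

## 1. Convergence criteria for Langevin methods

### 1.1. THE CLASSIFICATION AND ITS EARLIER PROOFS

Langevin samplers follow the gradient of log π, and their speed depends on the size of that gradient in the tails. The main result of Roberts and Tweedie (1996a), hereafter RT, makes this precise for two processes that preserve π. It has five parts, and we prove all of them.

* The diffusion converges exponentially fast under a condition keeping the gradient away from zero (RT, Theorem 2.3), but not if the gradient tends to zero (RT, Theorem 2.4).
* The adjusted algorithm converges exponentially fast if its proposals drift inwards and inward proposals are accepted (RT, Theorem 4.1), but not if the gradient is too large (RT, Theorem 4.2) or tends to zero (RT, Theorem 4.3).

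The one-dimensional study of the unadjusted chain in Section 3 of RT is a separate matter, which we do not revisit.

Most of the labour in RT goes into the negative statements. Their Theorem 2.4 uses exponential moments of return times, a radial comparison and the Bachelier–Lévy formula. Their Theorem 4.2 uses the rejection criterion of Roberts and Tweedie (1996b), estimates of the reverse proposal density, and a recursively chosen sequence along which π keeps doubling. Their Theorem 4.3 is sketched by optional stopping.

Extensions of the light-tailed result by Durmus *et al.* (2017) and Roy and Zhang (2023) keep the assumption that π is bounded, and the Hamiltonian version of Livingstone *et al.* (2019) also works through rejection probabilities. For heavy tails one may now quote Jarner and Tweedie (2003), who use general Markov chain theory to show that geometrically ergodic chains of random-walk type have exponential moments. Liu *et al.* (2026) give another criterion, for acceptance rates tending to one.

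Here the three negative statements are deduced, in a few lines each, from a single inequality for complements of balls. The inequality is known: it combines the spectral gap theorem of Roberts and Rosenthal (1997) with the easy half of Cheeger's inequality (Lawler and Sokal 1988). We prove it using only Cauchy–Schwarz. The closest precedent we know for our use of it is Hairer *et al.* (2014), who bound the conductance of a Metropolis chain through its proposal in order to study dependence on dimension. We have not found the proof of Theorem 3.2 below in the literature.

For the positive statements we keep the test functions of RT and use the contraction argument of Hairer and Mattingly (2011), which we give in full. Beyond elementary analysis, we assume only textbook stochastic calculus: local existence and uniqueness of solutions, Itô's formula, and Girsanov's theorem for bounded drifts.

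### 1.2. THE LANGEVIN DIFFUSION

Throughout, π is a positive differentiable probability density on $\mathbb R^k$, and also denotes the corresponding measure. We write $g=\nabla\log\pi$. When discussing the diffusion we assume, as in Section 2 of RT, that $g$ is continuously differentiable. Then

$$dL_t=dW_t+\tfrac12 g(L_t)\,dt$$

has a unique solution up to its explosion time. Its transition law is $P_{\rm L}^t$, and its generator is $\mathscr Af=\frac12\Delta f+\frac12 g\cdot\nabla f$.

### 1.3. THE ADJUSTED DISCRETE APPROXIMATION

Fix $h>0$ and put $c(x)=x+\frac12hg(x)$. From the state $x$, the Metropolis-adjusted Langevin algorithm (MALA) proposes

$$Y=c(x)+\sqrt h\,Z,\qquad Z\sim N(0,I_k).$$

Let $q(x,\cdot)$ be the density of $Y$. The chain $M_n$ moves to $Y$ with probability $1\wedge\{\pi(Y)q(Y,x)/(\pi(x)q(x,Y))\}$, and otherwise stays at $x$. We call its kernel $P_{\rm M}$. Accepted moves have density

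$$p(x,y)=\min\{q(x,y),\ \pi(y)q(y,x)/\pi(x)\}. \tag{1}$$

A kernel $P$ is *reversible* if the measure $\pi(dx)P(x,dy)$ is symmetric, in which case π is invariant. By (1), $P_{\rm M}$ is reversible.

### 1.4. MODES OF CONVERGENCE

For a signed measure μ and a function $V\ge1$, let $\|\mu\|_V=\int V\,d|\mu|$, and write $\|\mu\|$ when $V\equiv1$. A process in discrete or continuous time is *exponentially* (or *geometrically*) *ergodic* if, for some $\rho\in(0,1)$ and some π-almost everywhere finite function $R$,

$$\|P^t(x,\cdot)-\pi\|\le R(x)\rho^t,\qquad t\ge0. \tag{2}$$

It is *$V$-uniformly ergodic* if, for some $C<\infty$ and $\rho\in(0,1)$,

$$\|P^t(x,\cdot)-\pi\|_V\le CV(x)\rho^t,\qquad t\ge 0,\ x\in\mathbb R^k. \tag{3}$$

The positive results establish the stronger property (3), and the negative results exclude the weaker property (2).

## 2. Exponential convergence of the Langevin diffusion

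### 2.1. GENERAL CONVERGENCE RESULTS

The three lemmas of this subsection serve for both processes. Given a chain $X_n$ with kernel $P$ and a radius $r>0$, let $\mathbb P_r$ be the law of the chain when $X_0$ is drawn from π conditioned on $T_r=\{x:|x|>r\}$. Set

$$F(r)=\mathbb P_r(|X_1|\le r).$$

**Lemma 2.1.** *If $P$ is reversible and satisfies (2), then $F(r)\ge1-\rho-\pi(T_r)$. Hence a reversible chain with $F(r)\to0$ as $r\to\infty$ is not geometrically ergodic.*

**Proof.** We use a familiar log-convexity device (compare Röckner and Wang 2001). By reversibility, $P$ is a self-adjoint contraction of $L^2(\pi)$. We may take $R(x)=\sup_n\rho^{-n}\|P^n(x,\cdot)-\pi\|$, which is measurable because the Borel σ-field is countably generated. Write $T=T_r$ and $E_m=\{R\le m\}$, and for large $m$ put

$$f=\mathbf 1_T-\pi(T),\qquad f_m=\{\mathbf 1_T-\pi(T\mid E_m)\}\mathbf 1_{E_m}.$$

Then $f_m\to f\ne0$ in $L^2(\pi)$. Since $|f_m|\le1$ and $\pi(f_m)=0$, we have $|P^nf_m|\le m\rho^n$ on $E_m$. The numbers $a_n=\|P^nf_m\|_{L^2}$ satisfy $a_n^2=\langle f_m,P^{2n}f_m\rangle$, so that

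$$a_n^2\le m\rho^{2n}\qquad\text{and}\qquad a_n^2\le a_0a_{2n}.$$

Iterating the second inequality gives

$$(a_1/a_0)^n\le a_n/a_0\le\sqrt m\,\rho^n/a_0,\qquad n=1,2,4,8,\dots,$$

and therefore $a_1\le\rho a_0$. Letting $m\to\infty$, we obtain $\|Pf\|_{L^2}\le\rho\|f\|_{L^2}$. Consequently

$$\pi(T)\{1-F(r)\}-\pi(T)^2=\langle f,Pf\rangle\le\rho\,\pi(T),$$

and we divide by $\pi(T)$. □

When $g$ tends to zero, little of the mass of $T_r$ lies within one step of its boundary. The next lemma records this. It is an elementary form of the principle that a spectral gap forces exponential tails (Gromov and Milman 1983; see also Jarner and Tweedie 2003).

**Lemma 2.2.** *Suppose that $g(x)\to0$ as $|x|\to\infty$ and that $P$ is reversible. Suppose also that a step can be constructed so that $|X_1-X_0|\le\xi$ whenever $X_0$ lies outside some fixed ball, where $\xi\ge0$ is a fixed integrable random variable independent of $X_0$. Then $P$ is not geometrically ergodic.*

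**Proof.** Take $r$ large and let $\varepsilon_r=\sup_{T_r}|g|$. For a unit vector θ, $u>r$ and $a\ge0$, the mean value theorem gives $\pi((u+a)\theta)\ge e^{-a\varepsilon_r}\pi(u\theta)$. Since $(u+a)^{k-1}\ge u^{k-1}$, integration in polar coordinates gives

$$\pi(T_{r+a})\ge e^{-a\varepsilon_r}\pi(T_r).$$

Thus $\mathbb P_r(|X_0|\le r+a)\le a\varepsilon_r$, and

$$F(r)\le\mathbb P_r(|X_0|\le r+\xi)\le\varepsilon_r\,\mathrm E\xi\to0 .$$

Now apply Lemma 2.1. □

For positive results we use a case of Harris's theorem. The proof is that of Hairer and Mattingly (2011), written in terms of measures.

**Lemma 2.3.** *Let π be invariant for $P$, and let $P(x,dy)\ge p(x,y)\,dy$ with $p$ bounded away from zero on compact subsets of $\mathbb R^k\times\mathbb R^k$. Suppose that $V\ge1$ is continuous, that $V(x)\to\infty$ as $|x|\to\infty$, and that*

$$PV\le\lambda V+b \tag{4}$$

*for some $\lambda\in(0,1)$ and $b\in(0,\infty)$. Then $P$ is $V$-uniformly ergodic.*

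**Proof.** Let $K=4b/(1-\lambda)$. For $x$ in the compact set $\{V\le K\}$, the measures $P(x,\cdot)$ all dominate one measure of mass $\varepsilon>0$, namely a small multiple of Lebesgue measure on the unit ball. Put $a=b/\varepsilon$ and $U=a+V$.

Given $x$ and $y$, write $v=V(x)+V(y)\ge2$. Cancelling the common measure when $v\le K$, we find

$$\begin{aligned}\|P(x,\cdot)-P(y,\cdot)\|_U&\le2a+\lambda v+2b-2a\varepsilon\mathbf 1_{\{v\le K\}}\\&\le2a+\tfrac12(1+\lambda)v\ \le\ \rho\{U(x)+U(y)\},\end{aligned}$$

where $\rho=\{a+\frac12(1+\lambda)\}/(a+1)<1$. A non-zero signed measure μ of total mass zero is the integral of $\delta_x-\delta_y$ against $\mu^+(dx)\mu^-(dy)/\mu^+(\mathbb R^k)$. Hence $\|\mu P\|_U\le\rho\|\mu\|_U$, and iterating from $\mu=\delta_x-\pi$ gives

$$\|P^n(x,\cdot)-\pi\|_V\le\rho^n\{2a+V(x)+\pi(V)\}.$$

It remains to see that $\pi(V)$ is finite. Invariance and (4) give $\pi(V\wedge m)\le\pi[\{\lambda^nV+b/(1-\lambda)\}\wedge m]$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\pi(V)\le b/(1-\lambda)$. □

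### 2.2. EXPONENTIAL ERGODICITY OF $L_t$

To apply these lemmas to the diffusion we need reversibility and a lower bound on the transition density. Both are classical (for reversibility see Kent 1978), and both can be read from the well-known Brownian bridge formula for the density.

**Lemma 2.4.** *If $L_t$ is non-explosive, then $P_{\rm L}^t$ is reversible for each $t>0$, and has a density bounded away from zero on compact subsets of $\mathbb R^k\times\mathbb R^k$.*

**Proof.** Let $\psi=\sqrt\pi$, so that the drift is $\nabla\log\psi$, and let $G=\Delta\psi/(2\psi)$, which is continuous. Let $B$ be Brownian motion started at $x$. Inside any ball the drift agrees with a bounded Lipschitz one. So, on paths that stay in the ball up to time $t$, Girsanov's theorem gives the density of the law of $L$ relative to that of $B$ as

$$\exp\Big\{\int_0^t\nabla\log\psi(B_u)\cdot dB_u-\tfrac12\int_0^t|\nabla\log\psi(B_u)|^2du\Big\}=\frac{\psi(B_t)}{\psi(x)}\exp\Big\{-\int_0^tG(B_u)\,du\Big\},$$

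the equality being Itô's formula. Let the ball increase to $\mathbb R^k$ and condition on $B_t=y$. Then $P_{\rm L}^t$ has a density $p_t$ with

$$\pi(x)p_t(x,y)=\psi(x)\psi(y)\varphi_t(y-x)\,\mathrm E\exp\Big\{-\int_0^tG\big(x+\tfrac ut(y-x)+B^\circ_u\big)du\Big\},$$

where $\varphi_t$ is the $N(0,tI_k)$ density and $B^\circ$ is a Brownian bridge from $0$ to $0$ on $[0,t]$. Time reversal of the bridge shows that this is symmetric in $x$ and $y$. For the lower bound, restrict the expectation to an event $\{\sup_u|B^\circ_u|\le N\}$ of positive probability, and use the local boundedness of $G$. □

The next result is Theorem 2.3 of RT, without their assumption that π is bounded at infinity and without their growth condition for non-explosion.

**Theorem 2.5.** *Suppose that, for some $d\in(0,1)$, the function $H=(1-d)|g|^2+\Delta\log\pi$ satisfies $\liminf_{|x|\to\infty}H(x)>0$. Then π is bounded, and $L_t$ is non-explosive and $V$-uniformly ergodic for $V=(\sup\pi/\pi)^d$.*

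**Proof.** Outside a compact set, $\Delta\pi=\pi(|g|^2+\Delta\log\pi)\ge\pi H>0$. So for large $|x|$, the value $\pi(x)$ is at most the average of π over the unit ball about $x$. That average tends to zero because π is integrable. Thus $V$ is well defined and tends to infinity.

Differentiation gives

$$\mathscr AV=-\tfrac12 d\,HV\le-\kappa V+b$$

for some constants $\kappa,b>0$. If $\tau_N$ is the exit time from the ball of radius $N>|x|$, Itô's formula yields

$$\mathrm E_x\big[e^{\kappa(t\wedge\tau_N)}V(L_{t\wedge\tau_N})\big]\le V(x)+be^{\kappa t}/\kappa .$$

Since $V\to\infty$, the probability that $\tau_N\le t$ tends to zero as $N\to\infty$, so there is no explosion. Fatou's lemma then gives $P_{\rm L}^tV\le e^{-\kappa t}V+b/\kappa$.

Lemmas 2.3 and 2.4, applied to $P_{\rm L}^1$, prove (3) at integer times. The remaining times follow from the invariance of π and the bound $\|\mu P_{\rm L}^u\|_V\le(1+b/\kappa)\|\mu\|_V$. □

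The negative counterpart is Theorem 2.4 of RT.

**Theorem 2.6.** *If $g(x)\to0$ as $|x|\to\infty$, then $L_t$ is not exponentially ergodic.*

**Proof.** The drift is bounded, so there is no explosion, and $P_{\rm L}^1$ is reversible by Lemma 2.4. Apply Lemma 2.2 with $\xi=|W_1|+\frac12\sup|g|$. □

### 2.3. EXPONENTIAL EXAMPLES

The class $\mathscr E(\beta,\gamma)$ of RT consists of smooth positive densities on $\mathbb R$ proportional to $\exp(-\gamma|x|^\beta)$ for large $|x|$, where $\beta,\gamma>0$. In the tails,

$$|g(x)|=\gamma\beta|x|^{\beta-1},\qquad H(x)=(1-d)\gamma^2\beta^2|x|^{2\beta-2}-\gamma\beta(\beta-1)|x|^{\beta-2}.$$

Theorem 2.5 applies when $\beta\ge1$, and Theorem 2.6 when $\beta<1$. This recovers the conclusion of RT that the diffusion is exponentially ergodic precisely when $\beta\ge1$.

## 3. The Metropolis-adjusted Langevin algorithm

### 3.1. CONDITIONS FOR EXPONENTIAL CONVERGENCE

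Define

$$A(x)=\{y:\pi(x)q(x,y)\le\pi(y)q(y,x)\},\qquad I(x)=\{y:|y|\le|x|\}.$$

Proposals in $A(x)$ are accepted with certainty. RT assume *inward convergence*, meaning that the $q(x,\cdot)$-measure of the symmetric difference of $A(x)$ and $I(x)$ tends to zero as $|x|\to\infty$. As in Livingstone *et al.* (2019), only half of this is needed:

$$\omega(x):=\int_{I(x)\setminus A(x)}q(x,y)\,dy\to0,\qquad|x|\to\infty. \tag{5}$$

**Theorem 3.1.** *Suppose that $g$ is locally bounded, that (5) holds, and that*

$$\eta:=\liminf_{|x|\to\infty}(|x|-|c(x)|)\in(0,\infty].$$

*Then MALA is $V_s$-uniformly ergodic, with $V_s(x)=e^{s|x|}$, for every $0<s<2\eta/h$.*

**Proof.** Start at $x$ and write $r=|x|$. Unless $Y\in I(x)\setminus A(x)$, we have $|M_1|\le|Y|$. Hence

$$P_{\rm M}V_s(x)/V_s(x)\le\mathrm E\,e^{s(|Y|-r)}+\omega(x). \tag{6}$$

Fix $\eta'\in(sh/2,\eta)$, so that $|c(x)|\le r-\eta'$ for large $r$. We use the inequality $|Y|-r\le(|Y|^2-r^2)/(2r)$ and the Gaussian integral

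$$\mathrm E\,e^{\theta|Y|^2}=(1-2\theta h)^{-k/2}\exp\{\theta|c(x)|^2/(1-2\theta h)\},\qquad 2\theta h<1,$$

with $\theta=s/(2r)$. For large $r$ they give

$$\mathrm E\,e^{s(|Y|-r)}\le\Big(1-\frac{sh}r\Big)^{-k/2}\exp\Big\{\frac s2\Big(\frac{(r-\eta')^2}{r-sh}-r\Big)\Big\}\longrightarrow e^{s^2h/2-s\eta'}<1 .$$

The right-hand side of (6) is also bounded on compact sets, so (4) holds. The density (1) is bounded away from zero on compact sets, and Lemma 2.3 applies. □

This is Theorem 4.1 of RT, with two points to note.

First, the range printed there is $s<2h\eta$. For $h\le1$ our range contains it. For $h>1$ the printed range is false, and Section 3.3 shows that $2\eta/h$ is the best possible bound for every $h$.

Second, RT use local boundedness of $g$ tacitly, when they take compact sets to be small. The conclusion requires it. If $|g(x_j)|\to\infty$ along a bounded sequence, then $\int p(x_j,y)\,dy\to0$ by dominated convergence, since $p(x_j,\cdot)$ is at most a fixed multiple of π. So $P_{\rm M}^n(x_j,\{x_j\})\to1$ for each $n$, which contradicts (3) for $V_s$.

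### 3.2. CONDITIONS FOR NON-EXPONENTIAL CONVERGENCE

A Metropolis chain can enter a ball only by proposing a point of that ball. This settles the light-tailed case.

**Theorem 3.2.** *If $|c(x)|-|x|\to\infty$ as $|x|\to\infty$, then MALA is not geometrically ergodic. In particular, this is the case if*

$$\liminf_{|x|\to\infty}|g(x)|/|x|>4/h. \tag{7}$$

**Proof.** If $|M_0|>r\ge|M_1|$, then $M_1=c(M_0)+\sqrt hZ$, and so $\sqrt h|Z|\ge|c(M_0)|-|M_0|$. Therefore

$$F(r)\le\mathrm P\Big(\sqrt h\,|Z|\ge\inf_{|x|>r}(|c(x)|-|x|)\Big)\to0,$$

and Lemma 2.1 applies. Under (7), $|c(x)|-|x|\ge\frac12h|g(x)|-2|x|\to\infty$. □

This contains Theorem 4.2 of RT, which assumes both (7) and that π is bounded. The last part of the classification is their Theorem 4.3.

**Theorem 3.3.** *If $g(x)\to0$ as $|x|\to\infty$, then MALA is not geometrically ergodic.*

**Proof.** Outside some ball we have $|g|\le1$. From there $|M_1-M_0|\le\frac12h+\sqrt h|Z|$, whether or not the proposal is accepted. Apply Lemma 2.2. □

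### 3.3. EXPONENTIAL MODELS

#### 3.3.1. The class $\mathscr E(\beta,\gamma)$

Theorem 3.3 excludes geometric ergodicity when $\beta<1$. Theorem 3.2 excludes it when $\beta>2$, and when $\beta=2$ and $\gamma h>2$. These are the negative cases listed in RT.

#### 3.3.2. Sharpness of the range of weights

Let π be a smooth, positive, even density on $\mathbb R$, proportional to $|x|e^{-|x|}$ for $|x|\ge1$. Then $g(x)=-1+1/x$ for $x\ge1$, so $\eta=h/2$. We check that inward convergence holds in the two-sided form used by RT.

The logarithm of the acceptance ratio for a move from $x$ to $y=x+u$ is

$$\ell=\Big[\int_x^yg(z)\,dz-\frac u2\{g(x)+g(y)\}\Big]-\frac h8\{g(y)^2-g(x)^2\}.$$

Fix $N$, and let $x\to\infty$ with $|u|\le N$. The square bracket is the error of the trapezoidal rule, and is $O(|u|^3x^{-3})$. Also $g(y)^2-g(x)^2=u(2-x^{-1}-y^{-1})/(xy)$. Hence, uniformly in $|u|\le N$,

$$\ell=-u\Big\{\frac h{4x^2}+O(x^{-3})\Big\}.$$

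So for large $x$, the sets $A(x)$ and $I(x)$ coincide on $[x-N,x+N]$. The proposed increments have bounded mean and variance $h$, so letting $N\to\infty$ proves inward convergence. The negative tail is symmetric.

Now (3) forces $\pi(V_s)<\infty$, which here means $s<1=2\eta/h$. Thus the range in Theorem 3.1 cannot be enlarged. When $h>1$, the value $s=1<h^2=2h\eta$ is a counterexample to the range printed in RT. Their conclusion of geometric ergodicity is unaffected.

## 4. Concluding remarks

The main simplification is in the negative half of the classification. With light tails, the proposal jumps over the ball of radius $r$. With heavy tails, a typical point outside that ball is too far away to reach it in one step. Either way $F(r)\to0$, which a reversible, exponentially ergodic process does not allow. The acceptance rule enters only through reversibility, so Theorems 3.2 and 3.3 hold unchanged for every reversible accept–reject correction of the Langevin proposal.

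In the positive half the drift functions are those of RT, and the saving lies in what surrounds them. One contraction estimate and one density formula replace the appeals to irreducibility, the strong Feller property, Harris recurrence and the continuous-time drift theorems.
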